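# A Short Proof of the Convergence of Differentially Private SGD with Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent with gradient clipping (DP-SGD-GC) is the standard method for training a model under a privacy constraint. Fang, Li, Fan and Li (2023) showed that, on smooth unconstrained problems with light-tailed gradient noise, its expected squared gradient norm is $\widetilde{\mathcal O}(\sqrt d/(n\epsilon))$, as is its expected excess risk in the convex case. Their proof uses martingale concentration to show that clipping is unlikely ever to occur. We give an elementary proof, for the same algorithm and parameters, that allows clipping to occur. It telescopes the *square* of a potential function, and the extra factor of the potential cancels the slowdown caused by clipping. The only probabilistic input to the utility bounds is the second and fourth moments of a single step.

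## 1 Introduction

Private training requires a limit on the influence of each data point. DP-SGD-GC (Abadi et al., 2016) enforces one by shrinking every sampled gradient to norm at most $C$ before adding Gaussian noise. If the losses are not Lipschitz, no threshold keeps clipping inactive everywhere. The update is then biased, and the textbook analysis of SGD does not apply.

Fang et al. (2023, Theorem 4.5) showed that, under light-tailed noise, a logarithmic threshold nevertheless recovers the utility bound of the Lipschitz case. They first control the whole trajectory of unclipped SGD with a generalized Freedman inequality. They then bound all individual gradients along that trajectory and couple it with the clipped one. Finally they remove the conditioning by a second tail estimate. We show that none of these steps is needed (Table 1).

Table 1: Ingredients of the two proofs.

| Task | Fang et al. (2023) | This paper |
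|---|---|---|
| Controlling the trajectory | Generalized Freedman inequality, sub-exponential sums | Not needed |
| Individual gradients | Sub-Gaussian maximal inequality | A summand is at most the sum |
| Clipping | Coupling with unclipped SGD | Deterministic one-step estimate |
| Rate | Cited convergence theorem for SGD | One telescoping sum, proved here |
| Removing the conditioning | Second tail bound, quantile decomposition | Not needed |

Our contributions are the following.

- We derive both the convex and the nonconvex bound from a single inequality (Proposition 4.3). The utility proof cites no concentration inequality and no convergence theorem. As in the original, privacy follows from the theorem of Abadi et al. (2016).
- The proof needs weaker hypotheses. Only the average loss must be smooth, or convex. The threshold may be chosen independently of the number of iterations, the smoothness constant and the initial gap.

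## 2 Related Work

Clipping can prevent convergence (Chen et al., 2020), and Koloskova et al. (2023) determined the size of its bias under bounded variance. The only earlier proof we know of the full theorem considered here is that of Fang et al. (2023), which rests on an inequality of Harvey et al. (2019). Avdiukhin et al. (2024) reuse its trajectory bound to obtain second-order guarantees.

When the noise is uniformly bounded and the threshold is large enough, the mean clipped gradient is known to be a descent direction; see Zhang et al. (2020), Yang et al. (2022) and Mukherjee & Liu (2026). Our Proposition 4.2 is a variant of this observation. On its own, the observation controls a quantity like $\min\{\|\nabla f\|^2,C\|\nabla f\|\}$, which bounds neither the mean squared gradient nor the convex excess risk. For convex problems, Gaash et al. (2025) obtain high-probability bounds by computing the clipping factor from an independent sample. They pass from light tails to bounded noise by a reduction of Attia & Koren (2023); for a finite sum this passage is immediate. Khah et al. (2026) prove high-probability convergence to a neighborhood of the solution for an arbitrary threshold.

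Raising a Lyapunov function to a power to offset a weak drift is a classical device for Markov chains and discretized diffusions (Jarner & Roberts, 2002; Lamberton & Pagès, 2003). What we add is its use against the clipping factor, together with a potential that absorbs the clipping bias in the convex case.

## 3 Preliminaries

**Notation.** The norm is Euclidean, $[n]=\{1,\dots,n\}$, and $\widetilde{\mathcal O}$ suppresses polylogarithmic factors. A function is $M$-smooth if its gradient is $M$-Lipschitz.

Given differentiable losses $f_1,\dots,f_n$, the problem is

$$\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{i=1}^n f_i(w). \tag{P}$$

We assume that the minimum $f^*$ is attained, and let $w^*$ be a minimizer nearest to the initial point $w^{(0)}$. Put

$$F:=f-f^*,\qquad D_f:=F(w^{(0)}),\qquad D_w:=\|w^{(0)}-w^*\|.$$

The clipping factor of the $i$-th gradient is $\alpha_i(w):=1/\max\{1,\|\nabla f_i(w)\|/C\}$.

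---

**Algorithm 1** DP-SGD-GC, with parameters $T\ge1$, $B\in[1,n]$ and $C,\sigma,\eta>0$

1. For $t=0,\dots,T-1$, include each index in $\mathcal B_t$ independently with probability $q:=B/n$, draw $\xi^{(t)}\sim\mathcal N(0,C^2\sigma^2 I_d)$ independently, and set
$$w^{(t+1)}=w^{(t)}-\frac\eta B\Big(\sum_{i\in\mathcal B_t}\alpha_i(w^{(t)})\nabla f_i(w^{(t)})+\xi^{(t)}\Big).$$
2. Output $w_{\rm priv}=w^{(t)}$ for an independent uniform $t\in\{0,\dots,T\}$.

---

**Definition 3.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ whenever $D,D'$ are neighboring datasets and $S$ is measurable.

**Theorem 3.2** (Abadi et al., 2016, Theorem 1). *There are absolute constants $c_1,c_2>0$ such that Algorithm 1 is $(\epsilon,\delta)$-DP whenever $\delta\in(0,1)$, $0<\epsilon<c_1q^2T$ and $\sigma\ge c_2q\sqrt{T\log(1/\delta)}/\epsilon$.*

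## 4 Main Theoretical Results

We work under the light-tail assumption of Fang et al. (2023), with the expectation over the data written out.

**Assumption 4.1.** *For some $\rho>0$ and every $w\in\mathbb R^d$,*
$$\frac1n\sum_{i=1}^n\exp\big(\|\nabla f_i(w)-\nabla f(w)\|^2/\rho^2\big)\le e.$$

Each summand is at most $en$. Hence every threshold $C\ge3\rho\sqrt{1+\log n}$ satisfies

$$\|\nabla f_i(w)-\nabla f(w)\|\le C/3\qquad\text{for all } i\in[n],\ w\in\mathbb R^d. \tag{1}$$

This is our only use of the assumption.

---

**Proof sketch:**

- By (1), the mean update is a slightly perturbed gradient step, shortened by a factor of at most $1+\|\nabla f\|^2/C^2$.
- If the mean update lowers a potential $V\ge0$ by $\Delta$, it lowers $V^2$ by at least $V\Delta$.
- A potential that contains $F$ is large wherever the gradient is large. The factor $V$ therefore makes up for the shortening.

---

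Define the mean update, a bound on the variance of one noisy gradient, and the accumulated variance by

$$m(w):=w-\frac\eta n\sum_{i=1}^n\alpha_i(w)\nabla f_i(w),\qquad s^2:=\frac{C^2}{B}+\frac{dC^2\sigma^2}{B^2},\qquad \tau:=(T+1)\eta^2s^2.$$

The first step is deterministic.

**Proposition 4.2** (The mean update). *Let $f$ be $L$-smooth, let $\eta\le1/(2L)$, and assume (1). Fix $w$ and put $g=\nabla f(w)$. Then $m(w)=w-\theta(g+u)$ for a scalar $\theta$ and a vector $u$ such that*

$$\frac{\eta}{1+\|g\|^2/C^2}\le\theta\le\eta,\qquad \|u\|\le\frac{\|g\|^2}{C},\qquad F(m(w))\le F(w)-\frac38\theta\|g\|^2. \tag{2}$$

The second step accounts for all the randomness.

**Proposition 4.3** (The squared potential). *Let $V\ge0$ be $M$-smooth, and suppose that $\Delta(w):=V(w)-V(m(w))\ge0$ for every $w$. Then*

$$\mathbb E\big[V(w_{\rm priv})\,\Delta(w_{\rm priv})\big]\le\frac{\big(V(w^{(0)})+3M\tau\big)^2}{T+1}.$$

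In the nonconvex case we take $V$ to be $F$ plus a constant. In the convex case we take $F$ plus a multiple of a smoothed distance to $w^*$. The perturbation $u$ may increase this distance, but the decrease of $F$ pays for it.

**Proposition 4.4** (Explicit bounds). *Let $f$ be $L$-smooth, let $\eta\le1/(2L)$, and assume (1). With $K:=D_f+3L\tau$,*

$$\mathbb E\|\nabla f(w_{\rm priv})\|^2\le\frac{11\max\{K,\,2LK^2/C^2\}}{\eta(T+1)}. \tag{3}$$

*If $f$ is also convex, then*

$$\mathbb E[f(w_{\rm priv})-f^*]\le\frac{2\big(D_w+4\sqrt\tau+4K/C\big)^2}{\eta(T+1)}. \tag{4}$$

Substituting the parameters of Fang et al. (2023) gives their main theorem.

**Theorem 4.5** (Convergence in expectation). *Let $f$ be $L$-smooth and let Assumption 4.1 hold. Fix any constants $c_3,c_4\ge9\rho^2$ and $c_5>0$. For $\epsilon>0$, $\delta\in(0,1)$, $B\in[1,n]$ and $T\ge1$, run Algorithm 1 with*

$$\sigma=\frac{c_2B\sqrt{T\log(1/\delta)}}{n\epsilon},\quad C=\sqrt{c_3+c_4\log(nT)},\quad \eta=\min\Big\{\frac1{2L},\frac{c_5B}{\sqrt{(B\rho^2+C^2d\sigma^2)T}}\Big\}. \tag{5}$$

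- *If $f$ is convex, then*
$$\mathbb E[f(w_{\rm priv})-f^*]\le\widetilde{\mathcal O}\Big(\frac1T+\frac1{\sqrt{BT}}+\frac{\sqrt d}{n\epsilon}\Big).$$
- *With or without convexity,*
$$\mathbb E\|\nabla f(w_{\rm priv})\|^2\le\widetilde{\mathcal O}\Big(\frac1T+\frac1{\sqrt{BT}}+\frac{\sqrt d}{n\epsilon}\Big).$$

*For $T=\Theta(n^2\epsilon^2/d)$, both bounds are $\widetilde{\mathcal O}(\sqrt d/(n\epsilon))$. The algorithm is $(\epsilon,\delta)$-DP whenever $T>\epsilon/(c_1q^2)$.*

As in the original proof, the threshold depends on $\rho$, and the hidden constants depend on $L,\rho,D_f$, the $c_j$ and, in the convex case, $D_w$. If every $f_i$ is $L$-smooth or convex then so is $f$, so the original hypotheses are covered.

**Remark 4.1** (The privacy condition). Fang et al. print the conditions $T>\epsilon/c_1$ and $\delta\in(0.5,1)$. They obtain privacy from the theorem of Abadi et al., which requires $T>\epsilon/(c_1q^2)$. We have restored the factor $q^2$ because the privacy claim is false as printed (Appendix C). The utility bounds need no condition on $T$. If $T=\Theta(n^2\epsilon^2/d)$ is too small for privacy, raising it to just above $\epsilon/(c_1q^2)$ preserves the bound $\widetilde{\mathcal O}(\sqrt d/(n\epsilon))$.

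**Remark 4.2** (Logarithms). Explicitly, the proof bounds both quantities by

$$\mathcal O\Big(\frac1T+\frac{C^2}{\sqrt{BT}}+\frac{C\sqrt{d\log(1/\delta)}}{n\epsilon}\Big). \tag{6}$$

The first and last terms match the conditional estimate of Fang et al. (2023, Proposition 4.4). The middle term has an extra logarithm, which the $\widetilde{\mathcal O}$ of their theorem absorbs, and our constant involves $1/\rho$. One may instead take $C=3\rho\sqrt{1+\log n}$ and $\eta=\min\{1/(2L),1/(s\sqrt T)\}$. Then $\tau\le2$, and Proposition 4.4 gives (6) with $C$ in place of $C^2$, so no $\log T$ remains.

## 5 Conclusion and Future Work

To obtain bias-free bounds for DP-SGD-GC, one need not show that clipping is rare. It suffices that clipping is inactive near stationary points and still makes progress elsewhere, and a squared potential turns this progress into the usual rate. The argument depends on the uniform bound (1). It would be interesting to adapt it to smaller thresholds, for which some gradients are clipped even at a minimizer.

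## Appendix A Lemmas

### A.1 Standard facts

A nonnegative $M$-smooth function $V$ satisfies

$$V(x+z)\le V(x)+\langle\nabla V(x),z\rangle+\frac M2\|z\|^2,\qquad \|\nabla V(x)\|^2\le2MV(x). \tag{7}$$

The first inequality is Taylor's formula. The second follows from it with $z=-\nabla V(x)/M$.

### A.2 Moments of one step

Let $\mathbb E_t$ denote expectation given $w^{(0)},\dots,w^{(t)}$.

**Lemma A.1.** *Write $w^{(t+1)}=m(w^{(t)})-\eta\zeta$. Then $\mathbb E_t\zeta=0$, $\mathbb E_t\|\zeta\|^2\le s^2$ and $\mathbb E_t\|\zeta\|^4\le6s^4$.*

*Proof.* Given the past, $\zeta$ is the sum of the independent centered vectors

$$X_0=\xi^{(t)}/B,\qquad X_i=(\mathbf 1_{i\in\mathcal B_t}-q)\,\alpha_i(w^{(t)})\nabla f_i(w^{(t)})/B\quad(i\in[n]).$$

For $i\in[n]$ and $p\in\{2,4\}$ we have $\mathbb E_t\|X_i\|^p\le q(C/B)^p$. The Gaussian term has $\mathbb E_t\|X_0\|^2=dC^2\sigma^2/B^2$ and $\mathbb E_t\|X_0\|^4\le3(\mathbb E_t\|X_0\|^2)^2$. Since $nq=B\ge1$,

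$$\mathbb E_t\|\zeta\|^2=\sum_{i=0}^n\mathbb E_t\|X_i\|^2\le s^2,\qquad \sum_{i=0}^n\mathbb E_t\|X_i\|^4\le3s^4.$$

Expand $\|\zeta\|^4=\sum_{i,j,k,l}\langle X_i,X_j\rangle\langle X_k,X_l\rangle$. A term in which some index occurs exactly once has mean zero. The terms with four equal indices contribute at most $3s^4$. By Cauchy–Schwarz and independence, each of the three ways of pairing the indices contributes at most $s^4$. $\square$

## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 4.2

Write $\alpha_i=\alpha_i(w)$. The identity $m(w)=w-\theta(g+u)$ holds with

$$\theta=\frac\eta n\sum_i\alpha_i,\qquad u=\frac{\sum_i\alpha_i(\nabla f_i(w)-g)}{\sum_i\alpha_i}.$$

Put $x=\|g\|/C$. By (1), $1\le1/\alpha_i\le\max\{1,x+\frac13\}\le1+x^2$, which gives the bounds on $\theta$.

If $\|g\|\le2C/3$, then every $\alpha_i$ equals $1$, so $u=0$. Otherwise we use $\|u\|\le C/3$, which holds by (1) because $u$ is a weighted average. In both cases

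$$\|u\|\le\min\{\|g\|/2,\ \|g\|^2/C\}.$$

Finally, (7) and $L\theta\le1$ give

$$F(m(w))-F(w)\le-\theta\langle g,g+u\rangle+\frac\theta2\|g+u\|^2=-\frac\theta2\big(\|g\|^2-\|u\|^2\big)\le-\frac38\theta\|g\|^2.\qquad\square$$

### B.2 Proof of Proposition 4.3

For the analysis, run one extra step to define $w^{(T+1)}$. Fix $t\le T$, and put $\nu=M\eta^2s^2$ and $v=V(m(w^{(t)}))$. By (7),

$$0\le V(w^{(t+1)})\le v+Y,\qquad Y:=-\eta\big\langle\nabla V(m(w^{(t)})),\zeta\big\rangle+\frac{M\eta^2}2\|\zeta\|^2.$$

Lemma A.1, the second part of (7) and the inequality $(x+y)^2\le2x^2+2y^2$ give

$$\mathbb E_tY\le\nu/2,\qquad \mathbb E_tY^2\le4\nu v+3\nu^2.$$

Hence, for every $b\ge0$,

$$\mathbb E_t\big(V(w^{(t+1)})+b\big)^2\le(v+b)^2+\nu(v+b)+4\nu v+3\nu^2\le(v+b+3\nu)^2.$$

Let $U_t=V(w^{(t)})+3\nu(T+1-t)$ and take $b=3\nu(T-t)$. Since $0\le\Delta(w^{(t)})\le V(w^{(t)})\le U_t$, we obtain

$$\mathbb E_tU_{t+1}^2\le\big(U_t-\Delta(w^{(t)})\big)^2\le U_t^2-V(w^{(t)})\,\Delta(w^{(t)}).$$

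In particular, every $\mathbb EU_t^2$ is finite. Take expectations, sum over $t=0,\dots,T$, and divide by $T+1$. The claim follows because $U_0=V(w^{(0)})+3M\tau$. $\square$

### B.3 Proof of Proposition 4.4

Functions without an argument are evaluated at an arbitrary point $w$, and $g,\theta,u$ are as in Proposition 4.2.

**The nonconvex case.** Take $V=F+a$ with $a=\min\{K,C^2/(2L)\}>0$, so that $M=L$. By (7),

$$1+\|g\|^2/C^2\le1+2LF/C^2\le V/a.$$

Thus (2) gives $\theta V\ge\eta a$ and $\Delta\ge\frac38\theta\|g\|^2\ge0$. Multiplying,

$$V\Delta\ge\tfrac38\,\eta a\,\|g\|^2.$$

Since $V(w^{(0)})+3M\tau=K+a\le2K$, Proposition 4.3 yields

$$\mathbb E\|\nabla f(w_{\rm priv})\|^2\le\frac{32K^2}{3a\,\eta(T+1)},$$

which implies (3).

**The convex case.** Take

$$V=F+\frac C4H,\qquad H(w):=\sqrt{\tau+\|w-w^*\|^2}.$$

We have $\|\nabla H\|\le1$ and $\nabla^2H=(I-\nabla H\nabla H^\top)/H$. So $H$ is $1$-Lipschitz and $\tau^{-1/2}$-smooth, and we may take $M=L+C/(4\sqrt\tau)$.

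Convexity gives $\langle g,w-w^*\rangle\ge F$, and (7) gives $\theta\|g\|^2\le2L\eta F\le F$. Expanding the square, we get $H(w-\theta g)^2\le H^2-\theta F$. By the concavity of the square root and (2),

$$H(m(w))\le H(w-\theta g)+\theta\|u\|\le H-\frac{\theta F}{2H}+\frac{\theta\|g\|^2}{C}.$$

Adding $C/4$ times this inequality to the last inequality of (2) gives

$$\Delta\ge\frac\theta8\Big(\|g\|^2+\frac{CF}{H}\Big)\ge0.$$

Now use $V\ge F$ on the first term and $V\ge CH/4$ on the second:

$$V\Delta\ge\frac{\theta F}8\Big(\|g\|^2+\frac{C^2}4\Big)\ge\frac{C^2F}{32}\,\theta\Big(1+\frac{\|g\|^2}{C^2}\Big)\ge\frac{\eta C^2}{32}F.$$

Since $H(w^{(0)})\le D_w+\sqrt\tau$, we have $V(w^{(0)})+3M\tau\le\frac C4\big(D_w+4\sqrt\tau+4K/C\big)$. Proposition 4.3 now yields (4). $\square$

### B.4 Proof of Theorem 4.5

Privacy is Theorem 3.2. For utility, (5) gives $C^2\ge9\rho^2(1+\log n)$. Hence (1) holds and Proposition 4.4 applies.

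Put $s_0^2=\rho^2/B+dC^2\sigma^2/B^2$, so that $\eta=\min\{1/(2L),\,c_5/(s_0\sqrt T)\}$. Since $s^2\le C^2s_0^2/\rho^2$, we have $\tau\le2c_5^2C^2/\rho^2$. It follows that $K/C^2=\mathcal O(1)$, so the numerators in (3) and (4) are both $\mathcal O(1+\tau)$. Both bounds are therefore

$$\mathcal O\Big(\frac1{\eta T}+\eta s^2\Big).$$

Using $s^2\le s_0^2+C^2/B$, $s_0\ge\rho/\sqrt B$ and the value of $\sigma$, we get

$$\frac1{\eta T}\le\frac{2L}T+\frac{s_0}{c_5\sqrt T},\qquad \eta s^2\le\frac{c_5s_0}{\sqrt T}+\frac{c_5C^2}{\rho\sqrt{BT}},\qquad \frac{s_0}{\sqrt T}\le\frac\rho{\sqrt{BT}}+\frac{c_2C\sqrt{d\log(1/\delta)}}{n\epsilon}.$$

This proves (6), and hence both bounds of the theorem. For $T=\Theta(n^2\epsilon^2/d)$, both $1/T$ and $1/\sqrt{BT}$ are at most $1/\sqrt T=\mathcal O(\sqrt d/(n\epsilon))$. $\square$

## Appendix C More on the Privacy Condition

This appendix justifies Remark 4.1 and is not used in the proof. We show that (5) together with $T>\epsilon/c_1$ does not imply privacy.

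Fix $\delta\in(0,1)$, positive constants $c_1,\dots,c_5$ and an integer $k>1/(1-\delta)$. Take

$$d=B=L=\rho=1,\qquad w^{(0)}=0,\qquad T=kn,\qquad \epsilon=\sqrt n,$$

and let $n\to\infty$. Eventually $T>\epsilon/c_1$ and $C\ge1$. Also $\eta\to0$ and $TC^2\sigma^2=\mathcal O(\log n/n)$. The Gaussian partial sums $S_t=\sum_{j<t}\xi^{(j)}$ therefore satisfy

$$p_n:=\Pr\Big[\max_{t\le T}|S_t|\ge\tfrac12\Big]\le2T\exp\Big(-\frac1{8TC^2\sigma^2}\Big)=e^{-\Omega(n/\log n)}.$$

Let all losses in $D$ be zero. Obtain $D'$ by replacing $f_1$ with the Huber loss whose derivative is $\max\{-1,\min\{1,w-2\}\}$. Both datasets have convex $1$-smooth losses and satisfy Assumption 4.1.

Under $D$ we have $w^{(t)}=-\eta S_t$, so $e^\epsilon\Pr[w_{\rm priv}>\eta/2]\le e^{\sqrt n}p_n\to0$.

Under $D'$, let $N_t$ count the batches among the first $t$ that contain index $1$. Since $\mathbb EN_T=k$, with probability $1-o(1)$ we have both $\eta(N_T+\frac12)\le1$ and $\max_t|S_t|<\frac12$. On this event, induction gives $w^{(t)}=\eta(N_t-S_t)$ for all $t\le T$. At the output index, $N_t=0$ has probability

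$$\frac1{T+1}\sum_{t=0}^T(1-1/n)^t\le\frac1k.$$

Hence $\Pr[w_{\rm priv}>\eta/2]\ge1-1/k-o(1)$ under $D'$. Since $1-1/k>\delta$, the algorithm is not $(\epsilon,\delta)$-DP for large $n$.
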